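# Scheduling Updates in Linear Bandits with Encrypted Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that runs on encrypted data refits its model rarely, and it must decide when. The usual rules inspect the features of the played arms, so a function of the contexts has to be decrypted for the server. We ask whether a server that sees only the rewards can schedule its own updates. With $M$ updates, horizon $T$, dimension $d\ge4$ and a parameter of norm at most one, we show that the minimax regret is $\widetilde\Theta(\sqrt{dT}+(dT/M)^{3/4})$. This holds when $M$ exceeds $d$ by a polylogarithmic factor and either the dimension or the number of arms is bounded. Optimal regret therefore takes about $(dT)^{1/3}$ updates. The number falls to $T^{1/4}$ in dimension three and is polylogarithmic in dimension two. If the server sees the indices of the played arms instead of the rewards, $\widetilde O(d)$ updates suffice in every dimension.

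## 1 INTRODUCTION

A service provider often knows whether a recommendation earned money, even if it must not know the income, location or health of the user who received it. Homomorphic encryption lets the provider compute recommendations without reading such features. Garcelon, Perchet and Pirotta (2021) introduced this idea for linear contextual bandits. Their algorithm, HELBA, has $\widetilde O(d\sqrt T)$ regret and inverts its encrypted design matrix only $O(d\ln T)$ times.

The saving requires the server to know when to invert. In every round, HELBA compares a trace statistic of the played features with a threshold, and the user helps to decrypt the outcome for the server. The update times thus disclose a function of the contexts. A schedule fixed in advance discloses nothing, but needs $\Omega(\sqrt T)$ updates (Han et al., 2020). This raises the following question:

> *Can a server that never reads the contexts tell, from the rewards alone, that its model needs an update? And how many updates does it then need?*

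Watching for a drop in reward does not work. When a new direction appears in the features, an outdated policy may earn exactly what it earned before while missing a much better arm. The policy must act so that this missed gain becomes visible, before it has learned anything about the new direction.

**Contributions.** **1)** We formalize the problem by separating the policy, which works on the encrypted history, from the *clock*, which decides when to update from the data available in the clear. **2)** We give an algorithm whose clock reads only rewards, and a lower bound that matches it in $T$, $M$, $d$ and the norm of the parameter, up to logarithms and a factor $\min\{K,d\}$, where $K$ is the number of arms. The lower bound survives if the server can request decryptions, each counted as an update. **3)** We show that a clock reading only arm indices attains $\widetilde O(\sqrt{dT})$ regret with $\widetilde O(d)$ updates.

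The table gives the number of updates for $\widetilde O(\sqrt{dT})$ regret, up to logarithms, with two arms, unit norms and $T\ge d^3$.

| The clock reads | Updates | Source |
|---|---|---|
| nothing | between $\sqrt T$ and $\sqrt{dT}$ | Han et al. (2020) |
| rewards, $d\ge4$ | $(dT)^{1/3}$ | Cor. 10 |
| rewards, $d=3$ | $T^{1/4}$ | Cor. 10 |
| rewards, $d=2$ | $1$ | Cor. 10 |
| arm indices | at most $d$ | Thm. 7 |
| the whole history | $d$ | Ruan et al. (2021) |

**Related work.** Rare switching in linear bandits goes back to the determinant rule of Abbasi-Yadkori et al. (2011). The closest results are the two extremes of the table. Karbasi et al. (2021) end a batch when the pull count of an arm doubles. That rule reads only arm indices, but may take a constant fraction of the horizon to react to a late direction. Zhou (2026) makes a trace rule differentially private, although its clock still processes the features. To our knowledge, clocks restricted to the rewards have not been analyzed.

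Several of our ingredients are known. Layered elimination is due to Auer (2002) and Chu et al. (2011), and Ruan et al. (2021) combine it with rare switching. Correlating rewards with random perturbations is the basis of the gradient estimators of Spall (1992) and Williams (1992). We estimate norms by random projections, as in Alon et al. (1999), and use the implicit updates studied by Kulis and Bartlett (2010). Communicating through actions appears in multiplayer bandits (Boursier and Perchet, 2019). Our lower bound is related to the limits of correlational and non-interactive queries for halfspaces (Feldman, 2008; Daniely and Feldman, 2019), and to the use of spherical harmonics by Daniely et al. (2014).

## 2 CONTEXTUAL BANDIT AND CLOCKS

At round $t\in[T]$, the learner receives features $(s_{t,a})_{a\in[K]}$ in $\mathbb R^d$, plays $a_t$ and obtains $r_t=r_{t,a_t}$. Throughout, $K\ge2$, $d\ge2$, $T\ge d^2$ and $S\ge1$.

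**Assumption 1.** The features form an arbitrary sequence fixed in advance, with $\|s_{t,a}\|\le1$. The reward vectors $(r_{t,a})_a\in[-1,1]^K$ are independent across rounds, and $\mathbb E r_{t,a}=\langle s_{t,a},\theta^\star\rangle$ for some $\|\theta^\star\|\le S$.

The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a\langle s_{t,a},\theta^\star\rangle-\langle s_{t,a_t},\theta^\star\rangle\Big).$$

A learner consists of a policy and a clock, which share a random seed $\omega$. After each round, the clock decides whether to *update*. Let $\mathcal H_t$ contain the features, actions and rewards of rounds $1,\dots,t$. Let $\tau(t)$ be the last round before $t$ that was followed by an update, or $0$ if there is none.

As in HELBA, the policy is frozen between updates: $a_t$ is a measurable function of $t$, $\omega$, $\mathcal H_{\tau(t)}$ and the current features. We distinguish clocks by what their decision after round $t$ may depend on:

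- An *action clock* reads $\omega$ and $a_1,\dots,a_t$.
- A *reward clock* reads $\omega$ and $r_1,\dots,r_t$.
- An *assisted reward clock* reads $\omega$, $r_1,\dots,r_t$ and $\mathcal H_{\tau(t)}$.

The first two need no decryption beyond the stream they read. The third covers a server that may have any function of the history decrypted, if each request is counted as an update.

A learner has *budget* $M$ if its expected number of updates is at most $M$ on every instance. The notation $\widetilde O$ hides absolute constants and powers of $\ln(KST)$. Our rates involve
$$k=\min\{d,4\},\qquad \Phi(x)=\min\big\{x,\;S^{1-2/k}x^{1-1/k}\big\}.$$

## 3 AN ALGORITHM THAT SIGNALS TO ITS CLOCK

Our algorithm, BEACON, has an action version and a reward version. Both update every $n$ rounds, where $1\le n\le T/d$ is an integer. Both also use some rounds to signal that an earlier update is needed. For a large absolute constant $c_0$, set
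$$\beta=c_0\sqrt{\ln(KST)},\quad \Gamma=d\log_2(1+S^2T),\quad \bar\ell=\big\lceil\log_2\sqrt{T/d}\,\big\rceil,\quad w_\ell=2^{-\ell}.$$
All random choices below use separate, independent parts of the seed.

**Step ❶: Layered Elimination**

Each layer $\ell\in[\bar\ell]$ collects its own samples $(s,r)$ and stores
$$V_\ell=S^{-2}I+\sum ss^\top,\qquad \theta_\ell=V_\ell^{-1}\sum rs.$$
These are recomputed only when the layer is *refreshed*. An update refreshes one or more layers. An *epoch* of a layer is a maximal interval of rounds uninterrupted by a refresh of that layer.

At round $t$, start from $A_1=[K]$ and proceed as follows for $\ell=1,\dots,\bar\ell$. If some $a\in A_\ell$ has $\|s_{t,a}\|_{V_\ell^{-1}}>w_\ell$, stop. The round then has *level* $\ell$, and the first such arm is its *candidate*. Otherwise, continue with
$$A_{\ell+1}=\Big\{a\in A_\ell:\ \langle s_{t,a},\theta_\ell\rangle\ge\max_{b\in A_\ell}\langle s_{t,b},\theta_\ell\rangle-2\beta w_\ell\Big\}.$$
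If the loop never stops, play the first arm of $A_{\bar\ell+1}$.

Layer $\ell$ is *monitored* if $w_\ell^{-2}\le n$. A round whose level $\ell$ is monitored becomes a *signal round* with probability $w_\ell$ in the action version, and $1/2$ in the reward version. Every other round of level $\ell$ is a *sample round*: the candidate is played, and its feature and reward join the samples of layer $\ell$.

When a layer $\ell$ is fixed, we index its epochs by $j$ and write $m_j$ for the number of level-$\ell$ rounds in epoch $j$. We also write
$$N=\sum_jm_j,\qquad \mu_j=\min\{w_\ell m_j,\sqrt n\}.$$

**Proposition 2.** *An unmonitored layer has $\mathbb EN\le2\Gamma w_\ell^{-2}$. A monitored layer has $\mathbb EN\le2\Gamma n$ and $\mathbb E\sum_j\mu_j\le4\Gamma\sqrt n$.*

**Step ❷: The Clock**

The clock turns each observation into a sign $o_t$. In the action version, $o_t=+1$ if $a_t=1$, and $o_t=-1$ otherwise. In the reward version, $o_t$ is a random sign with conditional mean $r_t$.

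For each round, the seed provides a uniform *channel* $q_t\in[Q]$ and uniform signs $\sigma_{t,\ell}$. The number $Q$ is specified in Step ❸. Every monitored layer keeps the counters
$$C_q=\sum_{t\text{ in the current epoch}}\mathbf 1\{q_t=q\}\,\sigma_{t,\ell}\,o_t,\qquad q\in[Q].$$
The clock refreshes the layer as soon as some $|C_q|\ge2\beta\sqrt n$. It also refreshes all layers after rounds $n,2n,\dots$

The clock does not know the level of any round. However, the policy uses $\sigma_{t,\ell}$ only in signal rounds of level $\ell$, so all other rounds add pure noise to these counters. This also preserves the independence that layered elimination needs.

**Proposition 3.** *With probability at least $1-T^{-2}$, every set $A_\ell$ built by the algorithm contains an optimal arm, and all its arms have gap at most $8\beta w_\ell$.*

**Step ❸: Sending a Signal**

Consider a signal round of level $\ell$. In the action version, $Q=1$. The policy plays arm $1$ if $\sigma_{t,\ell}=+1$ and arm $2$ otherwise, which adds one to the counter.

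In the reward version, the policy cannot choose the direction in which the counter moves, because it does not know which arm is better. It sends random projections instead.

Let $\mathcal S$ be the set of powers of two in $[1/(2ST),12ST]$. During an epoch, the layer uses fixed *codes* $(\phi_h)_{h\in\mathcal S}$, specified in Step ❹. They map the unit ball to Euclidean spaces, with $\|\phi_h(z)\|\le\sqrt2$. Each scale $h$ owns $\lceil\beta^2\rceil$ channels, so $Q=|\mathcal S|\lceil\beta^2\rceil$. At the start of an epoch, each channel $q$ of scale $h$ receives a fresh standard Gaussian vector $\xi_q$. Put
$$f_q(z)=\operatorname{clip}_{[-1,1]}\big(\langle\xi_q,\phi_h(z)\rangle/\beta\big).$$

Let $a_0$ be the first arm of $A_\ell$ and let $K'=\min\{K,d\}$. Among the vectors $(s_{t,a}-s_{t,a_0})/2$, $a\in A_\ell$, select at most $K'$ such that all the others are linear combinations of them with coefficients in $[-2,2]$. Such a barycentric spanner exists and can be computed efficiently (Awerbuch and Kleinberg, 2008). If all the vectors vanish, select the zero vector. Then:

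1. Draw $z_t=(s_{t,b}-s_{t,a_0})/2$ uniformly from the spanner.
2. Draw a sign $\chi_t$ with mean $f_{q_t}(z_t)$.
3. Play $b$ if $\sigma_{t,\ell}\chi_t=+1$, and $a_0$ otherwise.

Write $g_t=\langle z_t,\theta^\star\rangle$ and $y_t=\sigma_{t,\ell}\chi_tr_t$. The mean reward is the average of the two arms' means plus $\sigma_{t,\ell}\chi_tg_t$. Hence, given the past, $z_t$ and $q_t$,
$$\mathbb E[\sigma_{t,\ell}o_t]=f_{q_t}(z_t)\,g_t,\qquad \mathbb E[y_t]=g_t.\tag{1}$$
Let $\Sigma_j$ be the set of level-$\ell$ signal rounds in epoch $j$, and define
$$G_{j,h}=\sum_{t\in\Sigma_j}g_t\,\phi_h(z_t),\qquad B=16Q\beta^2=\widetilde O(1).$$

**Proposition 4.** *There is an event $\mathcal E$ of probability at least $1-3T^{-2}$ on which the conclusion of Prop. 3 holds and every epoch $j$ of every monitored layer satisfies:*

*(a) if a counter ends the epoch, then $\mu_j\ge\sqrt n/8$;*

*(b) in the action version, $w_\ell m_j\le8\beta\mu_j$;*

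*(c) in the reward version, $\|G_{j,h}\|\le B\mu_j$ for all $h\in\mathcal S$.*

**Step ❹: Choosing the Codes**

The clock keeps the vectors $G_{j,h}$ small, while the regret depends on $\sum|g_t|$. The codes must therefore limit cancellation in $G_{j,h}$.

*For $d\le3$*, partition $\mathbb R^d$ into cubes of side $h/8$. The code has one coordinate per cube that meets the unit sphere. Let $\phi_h(z)$ be the indicator of the cube containing $z/\|z\|$, with $\phi_h(0)=0$.

*For $d\ge4$*, each monitored layer keeps a *guide* $u_j\in\mathbb R^d$, with $u_1=0$. At the end of epoch $j$, it sets
$$u_{j+1}=\arg\min_u\ \alpha\|u-u_j\|^2+\sum_{t\in\Sigma_j}(\langle u,z_t\rangle-y_t)^2,\qquad \alpha=\sqrt{dn}/S.$$
The codes of epoch $j$ take values in $\mathbb R^d\times\mathbb R\times\mathbb R$:
$$\phi_h(z)=\begin{cases}\big(z,\ \langle u_j,z\rangle/h,\ 0\big)&\text{if }|\langle u_j,z\rangle|\le h,\\ \big(0,\ 0,\ \operatorname{sign}\langle u_j,z\rangle\big)&\text{otherwise.}\end{cases}\tag{2}$$
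The useful scale is the length of the guide's next step. This length is unknown during the epoch, so all scales are sent. The next proposition shows that the steps are short in total, and that each new guide fits the epoch just ended.

**Proposition 5.** *Let $\delta_j=\|u_{j+1}-u_j\|$, and let $e_t=g_t-\langle u_{j+1},z_t\rangle$ for $t\in\Sigma_j$. Then $\delta_j\le6ST$, and*
$$\mathbb E\sum_j\delta_j^2=\widetilde O(S^2),\qquad \mathbb E\sum_j\sum_{t\in\Sigma_j}e_t^2=\widetilde O\big(S\sqrt{dn}\big).$$

Props. 2–5 are proved in App. A.

## 4 THEORETICAL GUARANTEES

We first bound the number of updates and then the regret. These upper bounds are proved in App. B.

**Proposition 6.** *Both versions of BEACON make at most $T/n+32\bar\ell\,\Gamma+1$ updates in expectation.*

**Theorem 7.** *Under Asm. 1, the action version with $n=\lfloor T/d\rfloor$ has budget $\widetilde O(d)$ and satisfies $\mathbb ER_T=\widetilde O(\sqrt{dT})$.*

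**Theorem 8.** *Under Asm. 1, let $M\ge64\bar\ell\,\Gamma+2$, a threshold of order $\widetilde O(d)$. The reward version with $n=\lceil2T/M\rceil$ has budget $M$ and satisfies*
$$\mathbb ER_T=\widetilde O\Big(\min\{K,d\}\big(\sqrt{dT}+\Phi(dT/M)\big)\Big).$$

The matching lower bound, proved in App. C, holds even for assisted clocks.

**Theorem 9.** *There is an absolute constant $c>0$ such that, for every $M\ge d$, every learner with an assisted reward clock and budget $M$ has*
$$\mathbb ER_T\ge c\big(\sqrt{dT}+\Phi(dT/M)\big)$$
*on some instance satisfying Asm. 1.*

To see where the exponent comes from, take $S=1$ and $d$ fixed. Suppose the arms suddenly become $\pm x_t$, where $x_t$ lies at distance $\epsilon$ from an unknown hyperplane $(\theta^\star)^\perp$. A frozen policy loses $\epsilon$ per round. Whatever it does, its mean reward typically moves by only $O(\epsilon^{k/2})$. With $\epsilon$ of order $n^{-1/k}$, the change goes unnoticed for $n\approx T/M$ rounds and costs $n^{1-1/k}$. The exponent stops growing at $d=4$ because a policy whose mean action is linear in $x_t$ already produces a signal of order $\epsilon^2$.

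**Corollary 10.** *Let $S=1$, $T\ge d^3$ and $\min\{K,d\}=O(1)$. Up to logarithmic factors, the budget necessary and sufficient for $\widetilde O(\sqrt{dT})$ regret with a reward clock is $1$ if $d=2$, $T^{1/4}$ if $d=3$, and $(dT)^{1/3}$ if $d\ge4$.*

*Proof.* Solve $\Phi(dT/M)\le\sqrt{dT}$ and apply Thms. 8 and 9. For $d\ge3$, budgets below $d$ are excluded by Thm. 9 with $M=d$, since $\Phi(T)/\sqrt{dT}=\Omega(T^{1/12})$. ∎

## 5 DISCUSSION AND EXTENSIONS

**Decryption requests.** HELBA makes $O(d\ln T)$ updates and $T$ requests. In the setting of Cor. 10 with $d\ge4$, any variant with $\widetilde O(\sqrt{dT})$ regret needs $\widetilde\Omega((dT)^{1/3})$ updates and requests in total, even if the server is given every reward in the clear. BEACON attains this total with no requests.

**The norm of the parameter.** With an action clock, $S$ enters only through logarithms. With a reward clock and $d\ge3$, it enters polynomially, although rewards stay in $[-1,1]$. For $d\ge4$, the term $\Phi(dT/M)$ falls to $\sqrt{dT}$ at $M=\min\{\sqrt{dT},(S^2dT)^{1/3}\}$. Once $S\ge(dT)^{1/4}$, reading the rewards saves no updates over a fixed schedule, up to logarithms.

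**What is protected.** The update times of BEACON add nothing to the stream that the server already reads. That stream can itself reveal information about the contexts, and the policy deliberately puts a signal in it. We make no differential privacy claim.

**Limitations.** We count updates and assume exact arithmetic. We do not analyze the multiplicative depth or approximation error of a particular encryption scheme. The upper bounds concern features fixed in advance. The lower bound concerns frozen policies, and does not cover policies that adapt to earlier contexts within a batch (see Yu and Oh, 2026, for this distinction).

## 6 CONCLUSION

A server can time its updates without reading the contexts. Arm indices are as useful for this purpose as the full history, up to logarithms. Rewards are polynomially less useful from dimension three onward, and we have determined the optimal trade-off between regret and updates. It remains open whether the factor $\min\{K,d\}$ in Thm. 8 can be removed when both $K$ and $d$ are large.

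## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. JCSS, 1999.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- E. Boursier, V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. NeurIPS, 2019.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.
- A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT, 2014.
- V. Feldman. Evolvability from learning algorithms. STOC, 2008.
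- E. Garcelon, V. Perchet, M. Pirotta. Encrypted linear contextual bandit. arXiv:2103.09927, 2021.
- Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.
- A. Karbasi, V. Mirrokni, M. Shadravan. Parallelizing Thompson sampling. NeurIPS, 2021.
- B. Kulis, P. Bartlett. Implicit online learning. ICML, 2010.
- C. Müller. *Spherical Harmonics*. Springer, 1966.
- Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
- J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. IEEE TAC, 1992.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.
- S. Yu, M. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984, 2026.
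- X. Zhou. A simple weighted regression for private linear contextual bandits. arXiv:2612.04644, 2026.

# Appendix

## A LAYERS, COUNTERS AND GUIDES

### A.1 Counting Rounds (Proof of Prop. 2)

Let $m'_j$ be the number of level-$\ell$ sample rounds in epoch $j$. We use the inequality behind HELBA's trace rule: $\det(V+W)\ge(1+\operatorname{Tr}(V^{-1}W))\det V$ for $V\succ0$ and $W\succeq0$.

Adding the samples of epoch $j$ thus multiplies $\det V_\ell$ by at least $1+m'_jw_\ell^2$. Adding all samples multiplies it by at most $(1+S^2T)^d$. Since $\log_2(1+x)\ge\min\{1,x\}$,
$$\sum_j\min\{1,m'_jw_\ell^2\}\le\Gamma.$$
For every integer $H\ge w_\ell^{-2}$, it follows that $\sum_j\min\{m'_j,H\}\le H\Gamma$.

Mark the first $H$ level-$\ell$ rounds of each epoch. Whether a round is marked is known before its signal coin is tossed, and a marked round becomes a sample round with probability at least $1/2$. At most $H\Gamma$ marked rounds are sample rounds. Therefore
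$$\mathbb E\sum_j\min\{m_j,H\}\le2H\Gamma.$$
As $m_j\le n$, the choice $H=\max\{n,w_\ell^{-2}\}$ gives both bounds on $\mathbb EN$. For a monitored layer, $H=\lceil\sqrt n/w_\ell\rceil$ lies between $w_\ell^{-2}$ and $2\sqrt n/w_\ell$, and gives the bound on $\mathbb E\sum_j\mu_j$. ∎

### A.2 Confidence Bounds (Proof of Prop. 3)

**An equivalent experiment.** Draw independent uniform signs $\zeta_{t,\ell}$. If $t$ is a signal round of level $\ell$, set $\sigma_{t,\ell}=\zeta_{t,\ell}$. Otherwise, wait until $o_t$ is known and set $\sigma_{t,\ell}=\zeta_{t,\ell}o_t$.

In the second case, the policy does not use $\sigma_{t,\ell}$, and this sign is still uniform and independent of everything generated so far. The law of the whole process is therefore unchanged. Now $\sigma_{t,\ell}o_t=\zeta_{t,\ell}$ outside the signal rounds of level $\ell$. In this experiment, the evolution of layers $1,\dots,\ell$ does not depend on the higher layers.

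**Independence of the samples.** Fix $\ell$, and condition on $\zeta$ and the rest of the seed. By induction on $t$, we can compute the following while reading rewards only in rounds of level below $\ell$ and in signal rounds of level $\ell$:

- the full state of layers $1,\dots,\ell-1$;
- the matrix, counters, guide and refresh times of layer $\ell$;
- the sample rounds of level $\ell$ and their candidates.

Indeed, $\theta_\ell$ is used only to build $A_{\ell+1}$. Moreover, whether the reward of round $t$ must be read is decided from earlier readings. Conditionally on everything read, the samples of layer $\ell$ therefore have fixed features and independent rewards with their original laws.

**Concentration.** Write $x_i$ for the sample features and $\eta_i$ for the centered rewards. At any round and for any fixed $s$,
$$\langle s,\theta_\ell-\theta^\star\rangle=\sum_i(s^\top V_\ell^{-1}x_i)\eta_i-S^{-2}s^\top V_\ell^{-1}\theta^\star.$$
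The squared coefficients sum to at most $\|s\|^2_{V_\ell^{-1}}$, and the last term is at most $\|s\|_{V_\ell^{-1}}$ in absolute value. By Hoeffding's inequality, the bound
$$|\langle s,\theta_\ell-\theta^\star\rangle|\le\beta\|s\|_{V_\ell^{-1}}$$
fails with probability at most $2e^{-(\beta-1)^2/2}$. For large $c_0$, it holds for all $t$, $\ell$ and $s=s_{t,a}$ with probability at least $1-T^{-2}$.

On this event, whenever $A_{\ell+1}$ is built, all estimates on $A_\ell$ are accurate to $\beta w_\ell$. An optimal arm survives, and all survivors have gap at most $4\beta w_\ell=8\beta w_{\ell+1}$. Gaps in $A_1$ are at most $2\le8\beta w_1$. ∎

### A.3 What the Counters Measure (Proof of Prop. 4)

Define the *drift* of counter $q$ over epoch $j$ by
$$D_{j,q}=w_\ell m_j\quad\text{(action version)},\qquad D_{j,q}=\frac1Q\sum_{t\in\Sigma_j}f_q(z_t)g_t\quad\text{(reward version)}.$$
This is the sum of the conditional means of the counter's increments. In the action version, we condition on the past and the level. In the reward version, we also condition on the signal coin and $z_t$, and use (1).

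The increments lie in $[-1,1]$. Apply the Azuma–Hoeffding inequality to every layer, channel and interval of at most $n$ rounds. For large $c_0$, with probability at least $1-T^{-2}$, every counter ends each epoch within $\beta\sqrt n$ of its drift. A counter never exceeds $2\beta\sqrt n+1$ in absolute value, so $|D_{j,q}|\le4\beta\sqrt n$.

On the event of Prop. 3, we have $|g_t|\le8\beta w_\ell$. In both versions this gives $|D_{j,q}|\le8\beta w_\ell m_j$. Together,
$$|D_{j,q}|\le8\beta\mu_j.\tag{3}$$
This proves (b). If counter $q$ ends the epoch, then $|D_{j,q}|\ge\beta\sqrt n$, and (3) gives (a).

For (c), use the experiment of App. A.2, and let the seed reserve Gaussian vectors for each layer $\ell$ and each possible starting round $t_0$. Consider the signal rounds and vectors $z_t$ that would occur from $t_0$ onward if layer $\ell$ were never refreshed again. They depend on the lower layers, the state of layer $\ell$ at $t_0$, the signal coins and the spanner draws. They are thus independent of the Gaussians reserved for $(\ell,t_0)$, and so are the codes. An actual epoch starting at $t_0$ is a prefix of this sequence.

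Condition on the sequence and the codes. Two bounds follow.

- Each $\langle\xi_q,\phi_h(z_t)\rangle$ has variance at most $2$, so it exceeds $\beta$ in absolute value with probability at most $2e^{-\beta^2/4}$.
- For the vector $G=\sum g_t\phi_h(z_t)$ of any prefix, $\mathbb P(|\langle\xi_q,G\rangle|<\|G\|/2)\le1/2$. This happens for all channels of scale $h$ with probability at most $2^{-\beta^2}$.

Take a union bound over layers, starting rounds, prefixes and channels. For large $c_0$, neither failure occurs, with probability at least $1-T^{-2}$. There is then no clipping, so $D_{j,q}=\langle\xi_q,G_{j,h}\rangle/(Q\beta)$. For some channel $q$ of scale $h$, (3) gives
$$\|G_{j,h}\|\le2Q\beta|D_{j,q}|\le16Q\beta^2\mu_j.$$
Let $\mathcal E$ be the intersection of the three events used. ∎

### A.4 Stability of the Guide (Proof of Prop. 5)

Let $\nu_j=\sum_{t\in\Sigma_j}(y_t-g_t)z_t$. The optimality condition for $u_{j+1}$ is
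$$\alpha(u_{j+1}-u_j)=\nu_j+\sum_{t\in\Sigma_j}e_tz_t.\tag{4}$$
Equivalently,
$$u_{j+1}-\theta^\star=\Big(\alpha I+\sum_{t\in\Sigma_j}z_tz_t^\top\Big)^{-1}\big(\alpha(u_j-\theta^\star)+\nu_j\big).$$
Thus $\|u_{j+1}-\theta^\star\|\le\|u_j-\theta^\star\|+\|\nu_j\|/\alpha$. All guides lie within $S+2T/\alpha\le3ST$ of $\theta^\star$, so $\delta_j\le6ST$.

Take the inner product of (4) with $2(u_{j+1}-\theta^\star)$:
$$\alpha\big(\|u_{j+1}-\theta^\star\|^2-\|u_j-\theta^\star\|^2+\delta_j^2\big)+2\sum_{t\in\Sigma_j}e_t^2=2\langle\nu_j,u_{j+1}-\theta^\star\rangle.$$
The right side is at most
$$2\langle\nu_j,u_j-\theta^\star\rangle+\frac\alpha2\delta_j^2+\frac2\alpha\|\nu_j\|^2.$$

By (1), the variables $y_t-g_t$ are martingale differences with conditional variance at most one. The guide and the starting time of the current epoch are known before round $t$. Hence $\mathbb E\sum_j\langle\nu_j,u_j-\theta^\star\rangle=0$ and $\mathbb E\sum_j\|\nu_j\|^2\le\mathbb EN$. Summing over epochs and using Prop. 2 gives
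$$\frac\alpha2\,\mathbb E\sum_j\delta_j^2+2\,\mathbb E\sum_j\sum_{t\in\Sigma_j}e_t^2\le\alpha S^2+\frac{4\Gamma n}\alpha=\widetilde O\big(S\sqrt{dn}\big).$$
Both bounds follow from $\alpha=\sqrt{dn}/S$. ∎

## B NUMBER OF UPDATES AND REGRET OF BEACON

### B.1 Number of Updates (Proof of Prop. 6)

There are at most $T/n$ periodic updates. On $\mathcal E$, Prop. 4(a) shows that the counters of a layer cause at most $8\sum_j\mu_j/\sqrt n$ refreshes. This has expectation at most $32\Gamma$ by Prop. 2. The complement of $\mathcal E$ contributes at most $3T^{-2}\cdot T\le1$. ∎

### B.2 Reduction to the Monitored Layers

The complement of $\mathcal E$ contributes at most $2$ to the expected regret. On $\mathcal E$, the rounds that pass all layers cost at most $8\beta w_{\bar\ell+1}T\le4\beta\sqrt{dT}$. By Props. 2 and 3, the unmonitored layers cost at most
$$\sum_{\ell\le\bar\ell}8\beta w_\ell\cdot2\Gamma w_\ell^{-2}\le64\beta\Gamma\sqrt{T/d}=\widetilde O(\sqrt{dT}).$$
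It remains to bound the regret on $\mathcal E$ of one monitored layer, since there are $O(\ln T)$ layers. Note that $d\sqrt n\le\sqrt{dT}$.

### B.3 The Action Clock (Proof of Thm. 7)

By Props. 2 and 4(b), a monitored layer has $w_\ell\mathbb EN\le32\beta\Gamma\sqrt n+1$. Its sample rounds cost at most $8\beta w_\ell$ each on $\mathcal E$. Its signal rounds cost at most $2$ each, and their expected number is $w_\ell\mathbb EN$. The layer therefore contributes at most
$$(8\beta+2)\,w_\ell\mathbb EN=\widetilde O(d\sqrt n).$$
The budget follows from Prop. 6 and $T/n\le2d$. ∎

### B.4 The Reward Clock (Proof of Thm. 8)

Fix a monitored layer and let $X=\sum_j\sum_{t\in\Sigma_j}|g_t|$.

**Lemma 11.** *The expected regret on $\mathcal E$ of the rounds of this level is at most $16K'\,\mathbb EX$.*

*Proof.* On $\mathcal E$, the set $A_\ell$ contains both the played arm and an optimal arm. The regret of the round is thus at most the range of the means over $A_\ell$.

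Let $Z$ be the spanner of the round. Each mean differs from that of $a_0$ by at most $4\sum_{z\in Z}|\langle z,\theta^\star\rangle|$. The range is therefore at most $8K'$ times the average of $|\langle z,\theta^\star\rangle|$ over $Z$. Given the past, the round is a signal round with probability $1/2$, and $z_t$ is then uniform on $Z$. ∎

**Lemma 12.** *If $d\in\{2,3\}$, then $\mathbb EX=\widetilde O(S^{1-2/d}n^{1-1/d})$.*

*Proof.* We may assume $\theta^\star\ne0$. Put $v=\theta^\star/\|\theta^\star\|$. For $h\in\mathcal S$ with $h\le1$, let $X_h$ be the part of $X$ coming from rounds in which $z_t/\|z_t\|$ lies in the band
$$\{x:\ \|x\|=1,\ h/2<|\langle x,v\rangle|\le h\}.$$
Rounds in no band have $|g_t|\le1/T$, and contribute at most $1$ in total.

Consider the cubes of side $h/8$ that meet this band. Each has diameter below $h/4$, so $\langle\cdot,v\rangle$ has constant sign on it. There is thus no cancellation in the corresponding coordinate of $G_{j,h}$.

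These cubes lie within distance $2h$ of the unit sphere of $v^\perp$. That neighborhood has volume $O(h^2)$, so there are $O(h^{2-d})$ such cubes. By Cauchy–Schwarz, epoch $j$ contributes $O(h^{1-d/2}\|G_{j,h}\|)$ to $X_h$. Props. 2 and 4(c) give
$$\mathbb EX_h=\widetilde O\big(h^{1-d/2}\sqrt n\big).$$
Summing over the $O(\ln(ST))$ scales settles $d=2$.

For $d=3$, we also have $X_h\le ShN$, so $\mathbb EX_h=\widetilde O(Shn)$. It remains to note that
$$\min\{h^{-1/2}\sqrt n,\ Shn\}\le(h^{-1/2}\sqrt n)^{2/3}(Shn)^{1/3}=S^{1/3}n^{2/3}.\qquad∎$$

**Lemma 13.** *If $d\ge4$, then $\mathbb EX=\widetilde O\big(d\sqrt n+\sqrt S(dn)^{3/4}\big)$.*

*Proof.* We work on $\mathcal E$, whose complement contributes at most $1$. Let $h_j$ be the smallest scale with $h_j\ge\delta_j$. It exists by Prop. 5, and $h_j\le2\delta_j+1/T$. Prop. 4(c) holds at all scales at once, so it applies to $h_j$.

Call $t\in\Sigma_j$ *near* if $|\langle u_j,z_t\rangle|\le h_j$, and *far* otherwise. Put $\hat g_t=\langle u_{j+1},z_t\rangle=g_t-e_t$.

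*Near rounds.* The vector $\psi=(u_{j+1}-u_j,\,h_j,\,0)$ has norm at most $\sqrt2h_j$. By (2), $\langle\psi,\phi_{h_j}(z_t)\rangle$ equals $\hat g_t$ on near rounds and vanishes on far rounds. Hence
$$\sum_{t\in\Sigma_j\text{ near}}g_t\hat g_t=\langle\psi,G_{j,h_j}\rangle\le\sqrt2\,Bh_j\mu_j.$$
Since $g_t\hat g_t\ge(g_t^2-e_t^2)/2$, summing over epochs gives
$$\sum_{\text{near}}g_t^2\le3B\sum_jh_j\mu_j+\sum_te_t^2.\tag{5}$$
Use $\mu_j^2\le\sqrt n\,\mu_j$, $\sum_j\mu_j\le T$, Cauchy–Schwarz, and Props. 2 and 5:
$$\mathbb E\sum_jh_j\mu_j\le1+2\Big(\mathbb E\sum_j\delta_j^2\Big)^{1/2}\Big(\sqrt n\,\mathbb E\sum_j\mu_j\Big)^{1/2}=\widetilde O\big(S\sqrt{dn}\big).$$
The right side of (5) thus has expectation $\widetilde O(S\sqrt{dn})$. Since $\mathbb EN=\widetilde O(dn)$, Cauchy–Schwarz bounds the contribution of near rounds to $\mathbb EX$ by $\widetilde O(\sqrt S(dn)^{3/4})$.

*Far rounds.* Here
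$$|\hat g_t-\langle u_j,z_t\rangle|\le\delta_j\le h_j<|\langle u_j,z_t\rangle|,$$
so $\hat g_t$ and $\langle u_j,z_t\rangle$ have the same sign. If $g_t$ has the opposite sign, then $|g_t|\le|e_t|$. In all cases,
$$|g_t|\le g_t\operatorname{sign}\langle u_j,z_t\rangle+2|e_t|.$$
Summed over the far rounds of epoch $j$, the first term on the right is the last coordinate of $G_{j,h_j}$. Therefore
$$\sum_{\text{far}}|g_t|\le B\sum_j\mu_j+2\Big(N\sum_te_t^2\Big)^{1/2}.$$
By Props. 2 and 5, the right side has expectation $\widetilde O(d\sqrt n+\sqrt S(dn)^{3/4})$. ∎

*Proof of Thm. 8.* As $M\ge4d$ and $T/d\ge2$, we have $n\le T/d$. Prop. 6 bounds the expected number of updates by $M/2+32\bar\ell\,\Gamma+1\le M$.

Since $X\le N$, we always have $\mathbb EX=\widetilde O(dn)$. With Lemmas 12 and 13, this gives
$$\mathbb EX=\widetilde O\big(d\sqrt n+\Phi(dn)\big).$$
The function $\Phi$ is increasing and subadditive, so $\Phi(dn)\le2\Phi(dT/M)+d$. Lemma 11 and App. B.2 complete the proof. ∎

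## C LOWER BOUND

### C.1 A Frozen Policy Near a Hidden Hyperplane

For a unit vector $v\in\mathbb R^k$, let $\mathcal D_v$ be the uniform distribution on
$$\{x\in\mathbb S^{k-1}:\ |\langle x,v\rangle|=\epsilon\}.$$

**Lemma 14.** *Let $k\in\{3,4\}$ and $0<\epsilon\le1/2$. For a measurable $f:\mathbb S^{k-1}\to[-1,1]$, put*
$$\mathcal Af(v)=\mathbb E_{x\sim\mathcal D_v}\big[f(x)\operatorname{sign}\langle x,v\rangle\big].$$
*If $v$ is uniform on $\mathbb S^{k-1}$, then $\mathbb E\,\mathcal Af(v)=0$ and $\mathbb E(\mathcal Af(v))^2\le6\epsilon^{k-2}$.*

*Proof.* The first claim holds because $\mathcal Af$ is odd.

For the second, we use the Funk–Hecke formula (Müller, 1966). The average of a degree-$p$ spherical harmonic $Y$ over $\{x\in\mathbb S^{k-1}:\langle x,v\rangle=y\}$ is $P_p(y)Y(v)$. For $k=3$, $P_p$ is the Legendre polynomial. For $k=4$,
$$P_p(\cos\varphi)=\frac{\sin((p+1)\varphi)}{(p+1)\sin\varphi}.$$
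The operator $\mathcal A$ is bounded on $L^2$ by Jensen's inequality. Since $P_p$ has the parity of $p$, it annihilates even degrees and multiplies each odd degree $p$ by $P_p(\epsilon)$. By Parseval's identity, it suffices to prove $P_p(\epsilon)^2\le6\epsilon^{k-2}$ for odd $p$.

For $k=4$, write $\epsilon=\sin\psi$ and $\varphi=\pi/2-\psi$. As $p+1$ is even,
$$|P_p(\epsilon)|=\frac{|\sin((p+1)\psi)|}{(p+1)\cos\psi}\le\frac{\epsilon}{\sqrt{1-\epsilon^2}}\le2\epsilon.$$

For $k=3$, Bernstein's inequality states that $P_p(y)^2\le2/(\pi p\sqrt{1-y^2})$ for $p\ge1$ and $|y|<1$ (Szegő, 1975, Thm. 7.3.3). Thus $P_p(y)^2\le1/p$ on $[0,1/2]$, which settles $p\ge1/\epsilon$. The case $p=1$ is immediate.

For odd $3\le p<1/\epsilon$, use the identity $(1-y^2)P_p'=p(P_{p-1}-yP_p)$. On $[0,1/2]$, it gives
$$|P_p'|\le\tfrac43p\Big((p-1)^{-1/2}+\tfrac12p^{-1/2}\Big)\le2.4\sqrt p.$$
Since $P_p(0)=0$, we obtain $P_p(\epsilon)^2\le6p\epsilon^2\le6\epsilon$. ∎

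### C.2 Proof of Thm. 9

All rewards in this proof take values in $\{\pm1\}$. For two such variables with means $x$ and $x'$, the Kullback–Leibler divergence is at most $(x-x')^2/(1-x'^2)$. We draw instances at random, independently of the seed. A lower bound on the average regret then holds for some fixed instance.

**The term $\sqrt{dT}$.** This argument is standard (cf. Chu et al., 2011). Use $d$ phases of $n_0=\lfloor T/d\rfloor\ge d$ rounds, and zero features in any remaining rounds. In phase $i$, arm $1$ is the $i$-th basis vector and all other arms are its negative. The coordinates of $\theta^\star$ are independent and uniform in $\{\pm\gamma\}$, where $\gamma=1/(4\sqrt{n_0})$. Thus $\|\theta^\star\|\le1$.

Flipping coordinate $i$ changes the law of the history by a divergence of at most $5n_0\gamma^2=5/16$. By Pinsker's inequality, the total variation distance is at most $1/2$. Each round of phase $i$ is therefore wrong with probability at least $1/4$, and
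$$\mathbb ER_T\ge dn_0\gamma/2\ge\sqrt{dT}/12.$$

It remains to prove a bound of order $\Phi(dT/M)$ whenever this quantity is not $O(\sqrt{dT})$. In particular, we may assume $k\in\{3,4\}$.

**The construction.** Set
$$D=\lfloor d/k\rfloor,\qquad J=2\lceil16M/D\rceil,\qquad n=\lfloor T/(DJ)\rfloor,\qquad \varrho=S/\sqrt D.$$
Then $D\ge d/7$ and $32M\le DJ\le34M$. If $n=0$, then $\Phi(dT/M)\le34d=O(\sqrt{dT})$. We may therefore assume $n\ge1$, so that $n\ge T/(68M)$. Let
$$\epsilon=\min\Big\{\frac12,\ \frac1\varrho,\ (2^{10}n\varrho^2)^{-1/k}\Big\}.\tag{6}$$

Take $D$ disjoint blocks of $k$ coordinates. On block $b$, let $\theta^\star$ equal $\varrho v_b$, where the $v_b$ are independent uniform unit vectors. Any remaining coordinates are zero, so $\|\theta^\star\|=S$.

Divide the first $DJn$ rounds into $D$ phases, each made of $J$ windows of length $n$. In phase $b$, an independent uniform window $I_b\in[J]$ is *active*. In each of its rounds, draw an independent $x_t\sim\mathcal D_{v_b}$ in block $b$. Arm $1$ has feature $x_t$, and all other arms have feature $-x_t$. Their means are $\pm\varrho\epsilon\in[-1,1]$. Outside the active windows, all features are zero.

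**The clock rarely notices an active window.** Fix a phase $b$ and a window $i\le J/2$. Let $\mathcal G$ consist of the seed and the history before this window. The law of $\mathcal G$ is the same given $I_b=i$ as given $I_b>i$. In both cases, $\mathcal G$ is independent of $v_b$.

Call *stale* the actions and rewards obtained by running, throughout the window, the policy in force at its start. They agree with the actual ones until the first update. Let $U$ be the event that an update follows some round of the window. By the definition of an assisted reward clock, $U$ is determined by $\mathcal G$ and the stale rewards.

Given $I_b>i$ and $\mathcal G$, the stale rewards are independent fair signs.

Given $I_b=i$ and $\mathcal G$, the stale policy plays the feature $f_t(x_t)x_t$, for fixed functions $f_t$ with values in $\{\pm1\}$. Given also $v_b$, the stale rewards are independent, with means $\varrho\epsilon\,\mathcal Af_t(v_b)$. By convexity and Lemma 14, the divergence of their mixture over $v_b$ from fair signs is at most
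$$\sum_t\varrho^2\epsilon^2\,\mathbb E\big(\mathcal Af_t(v_b)\big)^2\le6n\varrho^2\epsilon^k\le6\cdot2^{-10}.$$
Put $q_{b,i}=\mathbb P(U\mid I_b>i)$. Pinsker's inequality gives
$$\mathbb P(U\mid I_b=i)\le q_{b,i}+1/16.$$

**Regret in a window.** Given $I_b=i$, the stale rewards have mean zero by Lemma 14, while the optimal arm has mean $\varrho\epsilon$. The stale regret therefore has expectation $n\varrho\epsilon$, and it never exceeds $2n\varrho\epsilon$. The actual regret is nonnegative and equals the stale regret outside $U$. Its conditional expectation is thus at least
$$n\varrho\epsilon\big(1-2\,\mathbb P(U\mid I_b=i)\big)\ge n\varrho\epsilon\,(7/8-2q_{b,i}).$$

**Using the budget.** For $i\le J/2$, we have $\mathbb P(I_b>i)\ge1/2$. The corresponding window thus contains an update with probability at least $q_{b,i}/2$. Hence $\sum_b\sum_{i\le J/2}q_{b,i}\le2M$, and
$$\mathbb ER_T\ge\frac{n\varrho\epsilon}J\sum_b\sum_{i\le J/2}\Big(\frac78-2q_{b,i}\Big)\ge n\varrho\epsilon\Big(\frac{7D}{16}-\frac{4M}J\Big)\ge\frac{Dn\varrho\epsilon}4.\tag{7}$$

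**Conclusion.** Recall that $Dn$ is within an absolute constant factor of $dT/M$. We consider the three terms of (6).

- If $\epsilon=1/\varrho$, then (7) is $\Omega(dT/M)$.
- If $\epsilon=(2^{10}n\varrho^2)^{-1/k}$, then (7) is $\Omega(S^{1-2/k}D^{1/2+1/k}n^{1-1/k})$. This is $\Omega(S^{1-2/k}(dT/M)^{1-1/k})$, because $1/2+1/k=1-1/k$ when $k=4$, and $D=1$ when $k=3$.
- If $\epsilon=1/2$, then $2^{10}n\varrho^2\le2^k$, so $nS^2\le D/64$. This forces $k=4$, and
$$\Phi(dT/M)=O\big(\sqrt S(dn)^{3/4}\big)=O(d^{3/2})=O(\sqrt{dT}).$$

In every case, one of the two constructions has regret $\Omega(\max\{\sqrt{dT},\Phi(dT/M)\})$. ∎
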